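# Minimax Rates for Attribute Efficient Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when the learner may read only $k+1$ of the $d$ attributes of each training example. Kukliansky and Shamir bounded the excess risk in terms of the second moments of the attributes. We improve their bounds and prove corresponding lower bounds for every profile of second moments. For ridge regression we determine the minimax excess risk, with known and with unknown moments, up to constant factors in the risk and in the budget. It is the sum of the full-information rate, a sampling term from which the largest $\Theta(k)$ moments are absent, and, for unknown moments, an explicit cost of locating the large attributes. The improvement over the earlier bounds can be polynomial in both scenarios. For lasso regression we give a dimension-free bound, which is optimal up to an additive $O(\sqrt{\log(2k)/m})$ after $m$ examples. In particular, we show that the lasso needs $\Omega(d/\epsilon^2)$ attributes, closing a gap of $1/\epsilon$ left by Hazan and Koren.

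## 1 Introduction

Collecting training data often costs something for every attribute. A clinical study, for example, may have many participants but be able to run only a few laboratory tests on each. The learner must then decide which tests to run. It is natural to ask how much accuracy this restriction costs, and how the cost depends on the data.

We use the local budget model of Cesa-Bianchi, Shalev-Shwartz and Shamir [1]. The learner receives $m$ examples in $\mathbb R^d$, reads $k+1$ attributes of each, and competes under the squared loss with the best predictor in an $L_2$ ball (ridge) or an $L_1$ ball (lasso). Write $n=km$. With uniform sampling, Hazan and Koren [2] obtained excess risk $O(\sqrt{d/n})$ for ridge and $O(\sqrt{d\log d/n})$ for lasso.

Kukliansky and Shamir [3] showed that non-uniform sampling does better. Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the second moments of the attributes. Their main ridge bound, for known moments, is
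$$O\left(\frac1{\sqrt m}+\frac{\lVert\sigma\rVert_1}{\sqrt n}\right).\tag{1}$$
They also treated unknown moments and the lasso, and asked for data-dependent lower bounds. To our knowledge, theirs are the best bounds available under these assumptions.

We show that both terms of (1) can be reduced, as can the cost of not knowing the moments, and we determine how far. Table 1 summarizes the results. There $\sigma_{>j}$ is $\sigma$ without its $\lfloor j\rfloor$ largest entries, $\tau=d/n$, $C_0$ is an absolute constant, and
$$F=\min_{j\ge0}\left\{\frac jm+\frac{\lVert\sigma_{>j}\rVert_2}{\sqrt m}\right\}\le\frac1{\sqrt m}.\tag{2}$$

| | Bound of [3] | New upper bound | New lower bound |
|---|---|---|---|
| Ridge, known moments | $\frac1{\sqrt m}+\frac{\lVert\sigma\rVert_1}{\sqrt n}$ | $F+\frac{\lVert\sigma_{>k/4}\rVert_1}{\sqrt n}$ | $F+\frac{\lVert\sigma_{>C_0k}\rVert_1}{\sqrt n}$ |
| Added term if unknown | $\min\{\sqrt\tau,\tau\sqrt{d\log d}\}$ | $\sqrt{\tau\sum_i\min(\sigma_i^2,\tau)}$ | $\sqrt{\tau\sum_i\min(\sigma_i^2,\tau)}$ |
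| Lasso, known moments | $\sqrt{\log d}\left(\frac1{\sqrt m}+\frac{\lVert\sigma\rVert_2}{\sqrt n}\right)$ | $\sqrt{\frac{\log 2k}m}+\frac{\lVert\sigma\rVert_2}{\sqrt n}$ | $\frac{\lVert\sigma_{>C_0k}\rVert_2}{\sqrt n}$ |
| Added term if unknown | $\min\{\sqrt{\tau\log d},\tau\log d\}$ | $\tau$ | $\min\{\tau,\sigma_1\sqrt\tau\}$ |

*Table 1: Excess risk up to constants, for $n\ge d$. The theorems also cover $n<d$. The confidence parameter of [3] is taken to be constant.*

Two ridge examples show the size of the gain.

- Let $\sigma_i\propto i^{-2}$, with known moments and large $d$. Then (1) is of order $m^{-1/2}$ for every $k$. We show that the minimax rate is $m^{-4/5}+k^{-3/2}m^{-1/2}$.
- Let a constant number of attributes, at unknown positions, have constant second moments, and let the others vanish. For $k=1$ and $m=d^2$, the bound of [3] is of order $d^{-1/2}$, and ours is of order $d^{-1}$.

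Our ridge algorithm reads the largest attributes in every example and handles their part of the loss without stochastic gradients. Our lasso algorithm lets the sampling depend on the current predictor. The lower bounds rest on a bounded noise vector that lies in a subspace of half the dimension, yet hides a shift of the mean from any $k+1$ adaptive queries.

Section 2 gives definitions and background. Sections 3 and 4 treat ridge and lasso, each with a general algorithm followed by the known and unknown moment scenarios. Section 5 presents the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Throughout, $1\le k\le d$, $n=km$ and $\tau=\min\{1,d/n\}$. For $J\subseteq[d]$, the vector $x_J$ agrees with $x$ on $J$ and is zero elsewhere. We write $a\lesssim b$ if $a\le Cb$, where $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural, and $0/0=0$. In the analysis of an iterative algorithm, $\mathbb E_t$ is the expectation given everything before round $t$.

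### 2.2 Linear Regression

Examples $(x,y)$ are drawn i.i.d., and the risk is $L(w)=\frac12\mathbb E(\langle w,x\rangle-y)^2$. The two scenarios are:

- **Ridge:** $\mathcal W=\{w:\lVert w\rVert_2\le1\}$, and we set $(q,r)=(2,1)$.
- **Lasso:** $\mathcal W=\{w:\lVert w\rVert_1\le1\}$, and we set $(q,r)=(\infty,2)$.

In both, $\lVert x\rVert_q\le1$ and $|y|\le1$ almost surely. These are the assumptions of [3] with $B=1$. If the radius and the label bound are $B$, every bound is multiplied by $B^2$.

A learner sees the labels, reads at most $k+1$ attributes of each example, and outputs $\bar w\in\mathcal W$. Its excess risk is $\mathbb EL(\bar w)-L(w^*)$, where $w^*$ minimizes $L$ over $\mathcal W$. Our algorithms make one pass over the data. Our lower bounds allow the learner to read attributes one at a time, adaptively, and to return to earlier examples.

A *profile* is a vector $\sigma_1\ge\dots\ge\sigma_d\ge0$ with $0<\lVert\sigma\rVert_q\le1$. We set $\sigma_i=0$ for $i>d$. Let $\mathcal R^{\rm kn}(\sigma)$ be the minimax excess risk over distributions with $\mathbb Ex_i^2\le\sigma_i^2$ for all $i$. Let $\mathcal R^{\rm un}(\sigma)$ be the minimax excess risk when these inequalities hold after some unknown permutation of the attributes. Clearly $\mathcal R^{\rm un}\ge\mathcal R^{\rm kn}$.

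Besides $F$ from (2), our bounds use
$$K_j=\min_{l\ge j}\left\{\frac{\lVert\sigma_{(j,l]}\rVert_r}{\sqrt n}+\lVert\sigma_{>l}\rVert_q\right\},\qquad U=\sqrt\tau\,\big\lVert(\min\{\sigma_i,\sqrt\tau\})_{i}\big\rVert_q .$$
In $K_j$, attributes $j+1,\dots,l$ are sampled and the later ones are discarded. If $n\ge d$, then $K_j=\lVert\sigma_{>j}\rVert_r/\sqrt n$, because $\lVert v\rVert_r\le\sqrt d\lVert v\rVert_q$. The quantities $F$, $K_j$ and $U$ are nondecreasing in $\sigma$.

We will need three elementary facts.

**Lemma 2.1.**

(a) Given $p_i\in[0,1]$, one can draw a set $I$ with $\Pr(i\in I)=p_i$ and $|I|\le\lceil\sum_ip_i\rceil$.

(b) Discarding a set $J$ of attributes with $\mathbb Ex_i^2\le\sigma_i^2$ increases the optimal risk by at most $2\lVert\sigma_J\rVert_q$. If $n<10d$, the zero predictor has excess risk at most $20U$.

(c) If $n\ge10d$, then $\lfloor m/3\rfloor\ge m/5$, and $\lfloor m/3\rfloor$ examples provide $N\ge1/(10\tau)$ i.i.d. observations of each attribute.

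*Proof.* (a) Use systematic sampling: place half-open intervals of lengths $p_i$ end to end, and select those that meet $u+\mathbb Z$, for $u$ uniform in $[0,1)$.

(b) The loss is 2-Lipschitz in the prediction, and $\mathbb E|\langle w^*,x_J\rangle|\le\sum_{i\in J}|w_i^*|\sigma_i\le\lVert\sigma_J\rVert_q$. For the second claim, take $J=[d]$ and use $U\ge\tau\lVert\sigma\rVert_q$.

(c) We have $m\ge10$. Read the attributes cyclically, $k$ per example, and take $N=\lfloor k\lfloor m/3\rfloor/d\rfloor$. ∎

### 2.3 Related Work

The closest work is [3], which builds on the gradient estimators of [1, 2], as we do. The earlier lower bounds concern the worst-case profile. For ridge, Hazan and Koren [2] proved that $\Omega(d/\epsilon^2)$ attributes are needed when $\epsilon=\Omega(d^{-1/2})$. For lasso, [1] proved a bound of $\Omega(d/\epsilon)$, and [2] posed the remaining gap as an open problem. Our lower bound for unknown moments extends the idea, used in both papers, of hiding attributes that are rarely nonzero.

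Later work has mostly changed the problem. Bullins, Hazan and Koren [4] identified losses and budgets for which arbitrary precision is impossible. Murata and Suzuki [5] studied sparse regression in a non-agnostic model. Cao et al. [6] recently proved a regret lower bound for online sparse regression, where the learner's own predictions must use few attributes. Acharya et al. [7] proved lower bounds for adaptive access to gradient coordinates in general convex optimization. Borsos, Krause and Levy [8] studied how to learn importance sampling probabilities from bandit feedback.

Several of our tools are borrowed. The ridge analysis combines composite mirror descent [9], adaptive step sizes [10] and offset Rademacher averages [11]. The term $F$ is a full-information rate of a familiar kind (compare [12]). The lasso regularizer is a weighted and shifted version of the Tsallis–Shannon hybrid in [13], and the use of Tsallis entropy to remove a logarithm goes back to [14]. Zhou and Tian [15] obtained related variance-dependent bounds for arm identification. The lower bounds use an information inequality in the style of [16], and a closure operation on expanders of the kind used in proof complexity [17].

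## 3 Attribute Efficient Ridge Regression

Split the attributes into a *head* $H$, which is always read, and a *tail* $T=[d]\setminus H$, which is sampled. Reading the head does not suffice to improve (1), since a stochastic gradient still varies from one example to the next. We therefore estimate the head's loss once, on a separate sample, and use stochastic gradients only for the difference between the full loss and the head's loss. Every term of that difference contains a tail attribute.

**Algorithm 1 (Head–Tail Ridge Regression).**
*Parameters:* a set $H$ with $|H|\le\lfloor k/2\rfloor$, probabilities $p_i\in(0,1]$ for $i\in T$ with $\sum_{i\in T}p_i\le k/2$, and an integer $m_0$.

1. Read $x_H$ in $m_0$ examples. Let $\hat L(w)$ be the average of $\frac12(\langle w,x_H\rangle-y)^2$ over them. Set $w_1=0$.
2. For $t=1,\dots,m_0$, take a new example $(x,y)$ and read $x_H$. Then:
   - Draw $I\subseteq T$ with marginals $p_i$, and set $\tilde x=\sum_{i\in I}x_ie_i/p_i$.
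   - Independently draw $j\in T$ with probability $w_{t,j}^2/\lVert(w_t)_T\rVert_2^2$, and set $\tilde z=\lVert(w_t)_T\rVert_2^2\,x_j/w_{t,j}$. If $(w_t)_T=0$, set $\tilde z=0$.
   - Set $\tilde g_t=(\langle w_t,x_H\rangle+\tilde z-y)\tilde x+\tilde z\,x_H$ and $\beta_t=(\sum_{s\le t}\lVert\tilde g_s\rVert_2^2)^{1/2}$.
   - Let $w_{t+1}$ minimize $\hat L(w)+\langle\tilde g_t,w\rangle+\frac{\beta_t}2\lVert w-w_t\rVert_2^2$ over $\mathcal W$.
3. Output $\bar w=\frac1{m_0}\sum_{t=1}^{m_0}w_t$.

The algorithm reads at most $\lfloor k/2\rfloor+\lceil k/2\rceil+1=k+1$ attributes per example. Each update minimizes a convex quadratic over a ball.

**Theorem 3.1.** Let $m/5\le m_0\le m/2$, and suppose the sorted second moments are bounded by $\sigma_1^2,\dots,\sigma_d^2$. Put $G=\sum_{i\in T}\mathbb E[x_i^2]/p_i$. Algorithm 1 satisfies
$$\mathbb EL(\bar w)-L(w^*)\lesssim F+\sqrt{G/m}.$$

The proof, in Appendix A.1, uses the curvature of $L$ to absorb the error of $\hat L$. It remains to choose $H$ and $p$ so that $G$ is small. For the rest of this section, let $h=\lfloor k/2\rfloor$ and $j_0=\lfloor k/4\rfloor$. Note that $h+1-j_0\ge k/4$.

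### 3.1 Known Second Moment Scenario

**Theorem 3.2.** For every ridge profile and all $m$,
$$\mathcal R^{\rm kn}(\sigma)\lesssim F+K_{\lfloor k/4\rfloor}.$$

*Proof.* If $m=1$, output zero and use $\lVert\sigma\rVert_2\le F$. Otherwise, let $l$ attain the minimum in $K_{j_0}$, and let $S=\lVert\sigma_{(j_0,l]}\rVert_1$. Discard the attributes with $i>l$ or $\sigma_i=0$, at a cost of at most $2\lVert\sigma_{>l}\rVert_2$.

Of the remaining attributes, put those with $i\le h$ in $H$, and give the others probability $p_i=k\sigma_i/(4S)$. For these we have $S\ge(i-j_0)\sigma_i\ge k\sigma_i/4$, so $p_i\le1$. Also $\sum p_i\le k/4$ and $G\le4S^2/k$. Apply Theorem 3.1 with $m_0=\lfloor m/2\rfloor$. ∎

Since $F\le m^{-1/2}$ and $K_j\le\lVert\sigma\rVert_1/\sqrt n$, this implies (1), which is Theorem 3.5 of [3], up to a constant. If $\sigma_i\propto i^{-a}$ for a fixed $a>1$, our bound is
$$O\big(m^{-2a/(2a+1)}+k^{1/2-a}m^{-1/2}\big),\tag{3}$$
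whereas (1) is of order $m^{-1/2}$. For $a=1$, the example considered in [3], the term $m^{-1/2}$ becomes $m^{-2/3}$.

### 3.2 Unknown Second Moment Scenario

As in [3], we begin with an estimation phase. We do not add a confidence margin to the estimates, because the margins accumulate over all $d$ attributes. Instead we put a floor under the sampling probabilities, and pay for an attribute only when its moment is underestimated.

**Algorithm 2 (Two-Phased Head–Tail Ridge Regression).**

1. If $n<10d$, output zero.
2. Use Lemma 2.1(c) to compute the average $\hat\sigma_i^2$ of $N$ observations of each $x_i^2$.
3. Let $H$ index the $h$ largest $\hat\sigma_i$. Let $\hat S$ be the sum of all but the $j_0$ largest $\hat\sigma_i$.
4. Run Algorithm 1 on new examples, with $m_0=\lfloor m/3\rfloor$ and $p_i=\frac k4\max\{1/d,\hat\sigma_i/\hat S\}$.

As in the previous proof, $p_i\le1$ on $T$, and $\sum_{i\in T}p_i\le k/2$.

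**Theorem 3.3.** Algorithm 2 uses no information about the moments. If the sorted second moments are bounded by $\sigma_1^2,\dots,\sigma_d^2$, it satisfies
$$\mathbb EL(\bar w)-L(w^*)\lesssim F+K_{\lfloor k/4\rfloor}+U.$$

To compare with [3], observe that
$$U\le\min\big\{\sqrt\tau,\ \lVert\sigma\rVert_1^{1/2}\tau^{3/4},\ \sqrt d\,\tau\big\}.$$
The first expression is the rate of uniform sampling. The second, times a logarithmic factor, is the added term in Theorem 3.6 of [3], which requires knowing $\lVert\sigma\rVert_1$. The third, times a logarithmic factor, is the added term in their Theorem 3.12. Our term can be much smaller than all three. For example, if only $s$ moments are nonzero, then $U\le\sqrt s\,\tau$.

#### 3.2.1 Proof of Theorem 3.3

By Lemma 2.1(b), we may assume $n\ge10d$. By monotonicity, and after relabeling for the analysis, we may assume $\mathbb Ex_i^2=\sigma_i^2$. Call $i$ *good* if $\hat\sigma_i^2\ge\sigma_i^2/2$.

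A good $i\in T$ has $\sigma_i^2/p_i\le8\hat\sigma_i\hat S/k$, so the good attributes contribute at most $8\hat S^2/k$ to $G$. Deleting the $j_0$ largest estimates leaves the smallest possible sum, so $\hat S\le\sum_{i>j_0}\hat\sigma_i$. Minkowski's inequality then gives $\mathbb E\hat S^2\le\lVert\sigma_{>j_0}\rVert_1^2$.

Any other attribute contributes at most $4d\sigma_i^2/k$. By the multiplicative Chernoff bound, $i$ fails to be good with probability at most $e^{-N\sigma_i^2/8}$. Moreover,
$$\sigma_i^2e^{-N\sigma_i^2/8}\le\min\{\sigma_i^2,3/N\}\le30\min\{\sigma_i^2,\tau\}.$$
Hence $\mathbb EG/m\le8K_{j_0}^2+120U^2$. Apply Theorem 3.1 conditionally on the first phase, and then Jensen's inequality. ∎

## 4 Attribute Efficient Lasso Regression

For the lasso we mix the moment-based probabilities of [3] with the magnitudes of the current weights, following a suggestion in their concluding section. The regularizer is matched to the variance that this sampling produces.

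**Algorithm 3 (Weight-Adaptive Lasso Regression).**
*Parameters:* $a_1,\dots,a_d>0$, $s>0$ and $m_0$. Put $A=\sum_ia_i$, $\pi_i=a_i/A$, $\Lambda=4+2\log k$, and
$$c_i(u)=\sqrt{m_0}\left(\frac{s\,\pi_i^{1/\Lambda}}{\sqrt\Lambda}+\sqrt{\frac{a_i}{ku}}\right).$$
Define $\psi(w)=\sum_i\psi_i(w_i)$ by $\psi_i(0)=\psi_i'(0)=0$ and $\psi_i''(z)=3c_i(|z|+\pi_i)/(|z|+\pi_i)$. Let $D_\psi$ be its Bregman divergence.

1. Set $w_1=0$.
2. For $t=1,\dots,m_0$, take a new example $(x,y)$. Then:
   - Put $u_i=|w_{t,i}|+\pi_i$. Draw $I$ with marginals $p_i=\min\{1,ku_i/2\}$, and set $\tilde x=\sum_{i\in I}x_ie_i/p_i$.
   - Independently draw $j$ with probability $|w_{t,j}|/\lVert w_t\rVert_1$, and set $\tilde\phi=\lVert w_t\rVert_1\operatorname{sign}(w_{t,j})x_j-y$. If $w_t=0$, set $\tilde\phi=-y$.
   - Let $\tilde g_t=\tilde\phi\,\tilde x$. Obtain $\bar g_t$ by clipping each coordinate $i$ to $[-c_i(u_i),c_i(u_i)]$.
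   - Let $w_{t+1}$ minimize $\langle\bar g_t,w\rangle+D_\psi(w,w_t)$ over $\mathcal W$.
3. Output $\bar w=\frac1{m_0}\sum_{t=1}^{m_0}w_t$.

Since $\sum_iu_i\le2$, the budget is respected. Each update is a separable convex problem with one constraint.

**Theorem 4.1.** Let $v_i=\mathbb Ex_i^2\le s^2$ and $W=\sum_i(a_i+v_i^2/a_i)$. Algorithm 3 satisfies
$$\mathbb EL(\bar w)-L(w^*)\lesssim s\sqrt{\frac{\log2k}{m_0}}+\Big(1+\sum_i|w_i^*|\frac{v_i}{a_i}\Big)\sqrt{\frac W{km_0}}.$$

The proof is in Appendix A.2. The theorem does not require $a_i\ge v_i$, which will let us avoid a union bound when the moments are estimated.

### 4.1 Known Second Moment Scenario

**Theorem 4.2.** For every lasso profile and all $m$,
$$\mathcal R^{\rm kn}(\sigma)\lesssim\sigma_1\sqrt{\frac{\log2k}m}+K_0\le\sigma_1\sqrt{\frac{\log2k}m}+\frac{\lVert\sigma\rVert_2}{\sqrt n}.$$

*Proof.* Let $l$ attain the minimum in $K_0$, and discard the attributes with $i>l$ or $\sigma_i=0$. Run Algorithm 3 on the rest with $a_i=\sigma_i^2$, $s=\sigma_1$ and $m_0=m$. Then $v_i/a_i\le1$ and $W\le2\lVert\sigma_{(0,l]}\rVert_2^2$. Apply Theorem 4.1 and Lemma 2.1(b). ∎

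Unlike Theorem 4.6 of [3], this bound has no explicit dependence on $d$.

### 4.2 Unknown Second Moment Scenario

**Theorem 4.3.** Given only a number $s\in[\sigma_1,1]$, for instance $s=1$, a learner can achieve
$$\mathbb EL(\bar w)-L(w^*)\lesssim s\sqrt{\frac{\log2k}m}+\frac{\lVert\sigma\rVert_2}{\sqrt n}+\tau.$$
Moreover, $\mathcal R^{\rm un}(\sigma)\lesssim\sigma_1\sqrt{\log(2k)/m}+K_0+U$.

#### 4.2.1 Proof of Theorem 4.3

If $n<10d$, both claims follow from Lemma 2.1(b), since $U\le\tau$. Otherwise, let $X_i$ be the sum of the $N$ observations of $x_i^2$ from Lemma 2.1(c). Run Algorithm 3 on the remaining examples with $a_i=(1+X_i)/N$.

For $z\in[0,1]$, convexity gives $\mathbb Ez^{X_i}\le e^{-Nv_i(1-z)}$. Therefore, when $v_i>0$,
$$\mathbb E\frac1{(1+X_i)^2}\le\mathbb E\frac2{(1+X_i)(2+X_i)}=2\int_0^1(1-z)\,\mathbb Ez^{X_i}\,dz\le\frac2{(Nv_i)^2}.$$
Thus $\mathbb E(v_i/a_i)^2\le2$ for all $i$. It follows that
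$$\mathbb E\Big(1+\sum_i|w_i^*|\frac{v_i}{a_i}\Big)^2\le(1+\sqrt2)^2,\qquad\mathbb EW\le3\lVert\sigma\rVert_2^2+10d\tau.$$
Theorem 4.1 and the Cauchy–Schwarz inequality give the first claim.

For the second claim, take $s=\sigma_1$. If $\sigma_1^2\ge\tau$, then $U=\tau$ and the first claim applies. Otherwise, skip the estimation and use $a_i=\sigma_1^2$ for all $i$. Then $v_i/a_i\le1$ and $\sqrt{W/n}\le\sigma_1\sqrt{2\tau}=\sqrt2\,U$. ∎

## 5 Lower Bounds

**Theorem 5.1.** There is an absolute constant $C_0$ such that, for all $d,k,m$ and every profile:

(a) in the ridge scenario, $\mathcal R^{\rm kn}(\sigma)\gtrsim F$, even if all attributes are observed;

(b) in both scenarios, $\mathcal R^{\rm kn}(\sigma)\gtrsim K_{C_0k}$;

(c) in both scenarios, $\mathcal R^{\rm un}(\sigma)\gtrsim U$.

Part (b) is the hardest. Independent noise in each attribute would hide the signal, but it would also make the risk strongly convex, and so permit a $1/m$ rate for large $m$. We need noise that hides the signal equally well while leaving many directions with no variance.

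**Lemma 5.2.** There is an absolute even integer $C_0$ with the following property. For every $k$, with $M=C_0k$, there are a mean-zero random vector $Z\in[-1,1]^M$ and a fixed orthogonal projection $P$ of rank at least $M/2$ such that $PZ=0$ and the following holds.

Let $0<\delta\le1/2$, let $\theta$ be uniform in $\{\pm1\}^M$, and let $Z_1,\dots,Z_m$ be independent copies of $Z$. Suppose a randomized algorithm adaptively reads at most $k+1$ coordinates of each $Z_t+\delta\theta$, and $N$ coordinates in total. Then the mutual information between $\theta$ and its output is at most $C\delta^2\,\mathbb EN$.

The lemma is proved in Appendix A.3, and the theorem in Appendix A.4. Together with Theorems 3.2 and 3.3, they give our main result.

**Theorem 5.3.** For every ridge profile and all $d,k,m$,
$$F+K_{C_0k}\ \lesssim\ \mathcal R^{\rm kn}(\sigma)\ \lesssim\ F+K_{\lfloor k/4\rfloor},$$
$$F+K_{C_0k}+U\ \lesssim\ \mathcal R^{\rm un}(\sigma)\ \lesssim\ F+K_{\lfloor k/4\rfloor}+U.$$

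The two sides differ only in the constant that multiplies $k$. For example, (3) is tight for $d\ge2\max\{C_0k,m\}$.

In both scenarios, $\lVert\sigma_{(0,M]}\rVert_r\le\sqrt M\lVert\sigma\rVert_q$, and so $K_0\le K_{C_0k}+\lVert\sigma\rVert_q\sqrt{C_0/m}$. Hence the minimax bounds of Theorems 4.2 and 4.3 are optimal up to constant factors and an additive $O(\sigma_1\sqrt{\log(2k)/m})$.

Finally, take $\sigma_i=d^{-1/2}$ for ridge or $\sigma_i=1$ for lasso. If $d\ge2C_0k$ and $n\ge d$, part (b) gives excess risk $\Omega(\sqrt{d/n})$. Thus $\Omega(d/\epsilon^2)$ attributes are necessary for every $\epsilon$ below an absolute constant. For these budgets, this removes the restriction $\epsilon=\Omega(d^{-1/2})$ from the ridge bound of [2] and closes their lasso gap. If also $k\log2k\le d$, the worst-case lasso rate is $\Theta(\sqrt{d/n})$, with no logarithm.

## 6 Summary and Extensions

We determined how the minimax risk of attribute efficient ridge regression depends on the second moments of the attributes, whether or not they are known, and obtained a slightly less precise answer for the lasso.

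Some questions remain. Our constant $C_0$ is very large, and the bounds do not describe the transition when $k$ is within a constant factor of the number of significant attributes. For the lasso, we have not found the exact analogue of $F$. All our upper bounds hold in expectation for i.i.d. data, and their high-probability and adversarial versions are left open.

## References

[1] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Efficient learning with partially observed attributes. *JMLR* 12, 2011.

[2] E. Hazan and T. Koren. Linear regression with limited observation. *ICML*, 2012.

[3] D. Kukliansky and O. Shamir. Attribute efficient linear regression with data-dependent sampling. arXiv:1410.6382, 2014. Conference version in *ICML*, 2015. Theorem numbers refer to the arXiv version.

[4] B. Bullins, E. Hazan and T. Koren. The limits of learning with missing data. *NIPS*, 2016.

[5] T. Murata and T. Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765, 2018.

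[6] X. Cao, J. Li, L. Liang, M. Xu and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.

[7] J. Acharya, C. Canonne, P. Mayekar and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.

[8] Z. Borsos, A. Krause and K. Levy. Online variance reduction for stochastic optimization. *COLT*, 2018.

[9] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

[10] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.

[11] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[12] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR* 16, 2015.

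[13] J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

[14] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[15] R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245, 2022.

[16] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[17] M. Alekhnovich and A. Razborov. Lower bounds for polynomial calculus: non-binomial case. *FOCS*, 2001.

## A Proofs

### A.1 Proof of Theorem 3.1

All norms in this proof are Euclidean. Let $\Sigma=\mathbb Exx^\top$, $L^H(w)=\frac12\mathbb E(\langle w,x_H\rangle-y)^2$ and $\Delta_t=w_t-w^*$.

**The estimator.** Given $w_t$ and the example, $\tilde z$ is independent of $\tilde x$. It has mean $\langle w_t,x_T\rangle$ and second moment at most $\lVert x_T\rVert^2\le1$. Hence
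$$\mathbb E_t\tilde g_t=\mathbb E_t\big[(\langle w_t,x\rangle-y)x_T+\langle w_t,x_T\rangle x_H\big]=\nabla L(w_t)-\nabla L^H(w_t).$$
The coefficient of $\tilde x$ has conditional second moment at most $4+1$. Since $\tilde x$ and $x_H$ have disjoint supports, $\mathbb E_t\lVert\tilde g_t\rVert^2\le5G+\mathbb E\lVert x_T\rVert^2\le6G$.

**The optimization error.** First-order optimality of $w_{t+1}$ gives
$$\langle\nabla\hat L(w_{t+1})+\tilde g_t,\Delta_{t+1}\rangle\le\frac{\beta_t}2\big(\lVert\Delta_t\rVert^2-\lVert\Delta_{t+1}\rVert^2-\lVert w_{t+1}-w_t\rVert^2\big).$$
Add the inequality $\langle\tilde g_t,w_t-w_{t+1}\rangle\le\lVert\tilde g_t\rVert^2/(2\beta_t)+\frac{\beta_t}2\lVert w_{t+1}-w_t\rVert^2$, and sum over $t$. The sequence $\beta_t$ is nondecreasing, $\lVert\Delta_t\rVert\le2$, and $\sum_t\lVert\tilde g_t\rVert^2/\beta_t\le2\beta_{m_0}$. We obtain
$$\sum_{t=1}^{m_0}\big[\langle\nabla\hat L(w_{t+1}),\Delta_{t+1}\rangle+\langle\tilde g_t,\Delta_t\rangle\big]\le3\beta_{m_0}.$$
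Also, $\mathbb E\sup_{w\in\mathcal W}|\langle\nabla\hat L(w),w-w^*\rangle|\le4\mathbb E\lVert x\rVert\le4\lVert\sigma\rVert$. Shifting the index in the first term therefore gives
$$\mathbb E\sum_{t=1}^{m_0}\langle\nabla\hat L(w_t)+\nabla L(w_t)-\nabla L^H(w_t),\Delta_t\rangle\le3\sqrt{6Gm_0}+8\lVert\sigma\rVert.$$
Since $L$ is quadratic, $L(w_t)-L(w^*)=\langle\nabla L(w_t),\Delta_t\rangle-\frac12\Delta_t^\top\Sigma\Delta_t$. By convexity,
$$\mathbb EL(\bar w)-L(w^*)\le3\sqrt{\frac{6G}{m_0}}+\frac{8\lVert\sigma\rVert}{m_0}+\mathbb E\,\Xi,\tag{4}$$
where
$$\Xi=\sup_{\lVert\Delta\rVert\le2}\Big[\langle\nabla(L^H-\hat L)(w^*+\Delta),\Delta\rangle-\tfrac12\Delta^\top\Sigma\Delta\Big].$$

**The statistical error.** The inner product in $\Xi$ is the true mean minus the sample mean of $u(u+b)$, where $u=\langle\Delta,x_H\rangle$ and $b=\langle w^*,x_H\rangle-y$. Both lie in $[-2,2]$, where $u\mapsto u(u+b)$ is 6-Lipschitz. Symmetrization and contraction give
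$$\mathbb E\,\Xi\le\mathbb E\sup_{\lVert\Delta\rVert\le2}\Big[\langle\xi,\Delta\rangle-\tfrac12\Delta^\top\Sigma\Delta\Big],\qquad\xi=\frac{12}{m_0}\sum_{t=1}^{m_0}\varepsilon_t(x_t)_H,$$
where the $\varepsilon_t$ are independent signs and the $x_t$ are the examples of step 1.

Contraction remains valid with the offset. Indeed, condition on all signs but one. For a 6-Lipschitz $\varphi$ and any set of pairs $(a,u)$,
$$\mathbb E_\varepsilon\sup[a+\varepsilon\varphi(u)]\le\tfrac12\sup[a+a'+6|u-u'|]=\mathbb E_\varepsilon\sup[a+6\varepsilon u].$$

Now fix $\lambda>0$. Add $2\lambda-\frac\lambda2\lVert\Delta\rVert^2\ge0$ inside the supremum, and maximize over all of $\mathbb R^d$:
$$\mathbb E\,\Xi\le2\lambda+\tfrac12\mathbb E\,\xi^\top(\Sigma+\lambda I)^{-1}\xi=2\lambda+\frac{72}{m_0}\mathbb E\,x_H^\top(\Sigma+\lambda I)^{-1}x_H.$$
Writing $x_H=x-x_T$, the last expectation is at most
$$2\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)+\frac{2\mathbb E\lVert x_T\rVert^2}\lambda\le2j+\frac{2(\lVert\sigma_{>j}\rVert^2+G)}\lambda$$
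for every $j$. Here we used that the $j$ largest eigenvalues of $\Sigma$ sum to at least its $j$ largest diagonal entries. Optimizing over $\lambda$ and $j$ gives $\mathbb E\,\Xi\lesssim F+\sqrt{G/m}$. Since $\lVert\sigma\rVert/m\le F$, the theorem follows from (4). ∎

### A.2 Proof of Theorem 4.1

The optimality condition of the update gives
$$\langle\bar g_t,w_t-w^*\rangle\le D_\psi(w^*,w_t)-D_\psi(w^*,w_{t+1})+\sum_i\sup_{z}\big[\bar g_{t,i}(w_{t,i}-z)-D_{\psi_i}(z,w_{t,i})\big].$$
Fix $t$ and abbreviate $c_i=c_i(u_i)$. On the interval $|z-w_{t,i}|\le u_i$ we have $|z|+\pi_i\le2u_i$, so $\psi_i''(z)\ge3\cdot2^{-3/2}c_i/u_i\ge c_i/u_i$. Since $|\bar g_{t,i}|\le c_i$, the concave function in brackets attains its maximum in this interval. The maximum is thus at most $u_i\bar g_{t,i}^2/(2c_i)$.

The estimator $\tilde g_t$ is unbiased for $\nabla L(w_t)$. Clipping changes coordinate $i$ by $(|\tilde g_{t,i}|-c_i)_+\le\tilde g_{t,i}^2/(4c_i)$. By convexity and telescoping,
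$$\mathbb EL(\bar w)-L(w^*)\le\frac{\psi(w^*)}{m_0}+\frac1{m_0}\sum_t\mathbb E\sum_i(u_i+|w_i^*|)\frac{\mathbb E_t\tilde g_{t,i}^2}{c_i}.\tag{5}$$

**The first term.** Each $\psi_i$ is even and convex, and vanishes at zero. Hence $\psi(w^*)\le\max_i\psi_i(1)$. Using $\pi^{1/\Lambda}\log(1+1/\pi)\le\log2+\Lambda/e\le\Lambda$ for $\pi\in(0,1]$, we get
$$\psi_i(1)\le\int_0^1\psi_i''(z)\,dz\le3\sqrt{m_0}\big(s\sqrt\Lambda+2\sqrt{A/k}\big).$$
Since $A\le W$ and $\Lambda\lesssim\log2k$, this is within the claimed bound.

**The second term.** Since $|\tilde\phi|\le2$, we have $\mathbb E_t\tilde g_{t,i}^2\le4v_i(1+2/(ku_i))$. Therefore
$$\frac{\mathbb E_t\tilde g_{t,i}^2}{c_i}\le\frac4{\sqrt{m_0}}\left(\frac{\sqrt\Lambda\,v_i}{s\,\pi_i^{1/\Lambda}}+\frac{2v_i}{\sqrt{ka_iu_i}}\right).$$
For the first summand,
$$\frac{v_i}{s\,\pi_i^{1/\Lambda}}=\frac{v_i^{1-2/\Lambda}}s\Big(\frac{Av_i^2}{a_i}\Big)^{1/\Lambda}\le s\Big(\frac W{s^2}\Big)^{2/\Lambda}\le2e\Big(s+\sqrt{\frac W{k\Lambda}}\Big).$$
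The last step uses $(k\Lambda)^{2/\Lambda}\le2e$ and $z^{2/\Lambda}\le1+\sqrt z$, with $z=W/(k\Lambda s^2)$. The weights $u_i+|w_i^*|$ in (5) sum to at most 3.

For the second summand, the Cauchy–Schwarz inequality and $u_i\ge a_i/A$ give, respectively,
$$\sum_iu_i\frac{v_i}{\sqrt{a_iu_i}}\le\sqrt{2W},\qquad\sum_i|w_i^*|\frac{v_i}{\sqrt{a_iu_i}}\le\sqrt W\sum_i|w_i^*|\frac{v_i}{a_i}.$$
Substituting into (5) proves the theorem. ∎

### A.3 Proof of Lemma 5.2

**An expander.** Take $M$ left vertices and $M/2$ right vertices. Give each left vertex $i$ an independent, uniformly random set $\mathcal N(i)$ of 40 right neighbors. For a set $S$ of $s\le4k$ left vertices, expose its $40s$ edges in order. If $M\ge160$, each edge hits an earlier endpoint with conditional probability at most $160s/M$. So the probability that some set of size $s$ has fewer than $38s$ neighbors is at most
$$(eM/s)^s\,2^{40s}(160s/M)^{2s}=(e\,2^{40}160^2s/M)^s.$$
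For $C_0$ large enough, this is at most $3^{-s}$. We can therefore fix a graph with
$$|\mathcal N(S)|\ge38|S|\quad\text{whenever }|S|\le4k.\tag{6}$$

**The noise.** Give the right vertices independent variables $\xi_l$ with density $f(z)=\cos^2(\pi z/2)\mathbf 1_{[-1,1]}(z)$, and put
$$Z_i=\frac1{40}\sum_{l\in\mathcal N(i)}\xi_l.$$
Then $Z$ has mean zero, lies in $[-1,1]^M$, and belongs to a fixed subspace of dimension at most $M/2$. Let $P$ project onto the orthogonal complement of that subspace.

We will express the shift $\delta\theta$, on the coordinates that are read, as a small shift of a few of the $\xi_l$. Each shift will be fixed before its variable is examined. The next two steps are carried out separately for each example.

**Closing the queried set.** Let $\Phi(S)=|\mathcal N(S)|-36|S|$ and $S_0=\emptyset$. When the $j$-th query $i_j$ to the example is made, let $S_j$ minimize $\Phi$ among the supersets of $S_{j-1}\cup\{i_j\}$ of size at most $4k$. Break ties by a fixed rule.

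Adding a vertex increases $\Phi$ by at most 4. By (6) and induction,
$$2|S_j|\le\Phi(S_j)\le4j.$$
In particular, for $j\le k+1$ the set $S_{j-1}\cup\{i_j\}$ has size at most $2k+1\le4k$, so the induction continues and $S_j$ is well defined.

For $J\subseteq S_j\setminus S_{j-1}$ we have $\Phi(S_{j-1}\cup J)\ge\Phi(S_{j-1})$. This follows from the minimality of $S_{j-1}$, or from (6) if $j=1$. Equivalently,
$$|\mathcal N(J)\setminus\mathcal N(S_{j-1})|\ge36|J|.$$
By Hall's theorem, the vertices $i\in S_j\setminus S_{j-1}$ have pairwise disjoint sets $B_i\subseteq\mathcal N(i)\setminus\mathcal N(S_{j-1})$ of size 36.

**Choosing the shifts.** We maintain numbers $v_l\in[-2,2]$ for $l\in\mathcal N(S_j)$, never changed once assigned, such that
$$\sum_{l\in\mathcal N(i)}v_l=40\theta_i\quad\text{for all }i\in S_j.\tag{7}$$
At step $j$, assign a common value $b_i$ to the vertices of each $B_i$, and zero to the other new right vertices. The old equations are unaffected. The new ones read
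$$b_i=\frac1{36}\Big(40\theta_i-\sum_{l\in\mathcal N(i)\setminus B_i}v_l\Big).$$
The sum has four terms. So the right side, as a function of $b$, maps the cube $[-2,2]^{S_j\setminus S_{j-1}}$ into itself and is a contraction in the maximum norm. Its fixed point gives (7).

Now reveal $\xi_l+\delta v_l$ for the new right vertices, in a fixed order. By (7), the answer $Z_{i_j}+\delta\theta_{i_j}$ is the average of the values revealed on $\mathcal N(i_j)$. Over all examples, at most $80N$ values are revealed.

**The information bound.** Fix the algorithm's random coins. The revealed values determine, without reference to $\theta$, the queries, the next variable to be revealed, the stopping time and the output. Given $\theta$ and the past, the next value has density $f_a=f(\cdot-a)$ for some $|a|\le2\delta$.

Let $f_*=(1-\delta^2)f+\frac{\delta^2}4\mathbf 1_{[-2,2]}$, which is a density. On $[-2,2]$ we have $f_*\ge(f+\delta^2)/4$. Since $\sqrt f$ is $(\pi/2)$-Lipschitz on $\mathbb R$,
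$$|f_a-f_*|\le\pi\delta(2\sqrt f+\pi\delta)+\delta^2\lesssim\delta\sqrt{f+\delta^2}.$$
Both densities vanish outside $[-2,2]$, so $\mathrm{KL}(f_a\Vert f_*)\le\int_{-2}^2(f_a-f_*)^2/f_*\lesssim\delta^2$.

Let $Q$ be the law of the revealed sequence when every value is instead drawn independently from $f_*$. This law does not depend on $\theta$. The mutual information is therefore at most the average, over $\theta$, of the divergence of the true law from $Q$. By the chain rule, and after averaging over the coins, this is at most $C\delta^2\,\mathbb EN$. ∎

### A.4 Proof of Theorem 5.1

In every construction $y=1$, and the distribution of $x$ is drawn from a prior. Write $\mu$ for the mean of $x$ under the drawn distribution, and define the *gain*
$$\Gamma(w)=L(0)-L(w)=\langle w,\mu\rangle-\tfrac12\langle w,\mu\rangle^2-\tfrac12\operatorname{Var}\langle w,x\rangle.$$
We compare the expected gain of the learner's output $w$ with that of a predictor $w^\circ\in\mathcal W$ that depends on the distribution. In both scenarios $\lVert w\rVert_2\le1$, and the learner makes at most $2n$ queries.

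We use two facts. First,
$$\text{if }\langle w^\circ,x\rangle\text{ has mean }z\in[0,\tfrac12]\text{ and variance at most }z,\text{ then }\Gamma(w^\circ)\ge z/4.\tag{8}$$
Second, for a uniform sign vector $\theta$ and any bounded random vector $w$,
$$\mathbb E\langle w,\theta\rangle\le\sqrt{2I(\theta;w)\,\mathbb E\lVert w\rVert_2^2}.\tag{9}$$
To prove (9), note that $\exp(t\langle w,\theta\rangle-t^2\lVert w\rVert_2^2/2)$ has mean at most 1 under the product of the marginals. The Donsker–Varadhan inequality gives $t\,\mathbb E\langle w,\theta\rangle\le I(\theta;w)+t^2\,\mathbb E\lVert w\rVert_2^2/2$. Now optimize over $t>0$.

#### A.4.1 Part (a)

Let $\mu_i=\theta_i\sigma_i/(10\sqrt m)$ with uniform signs $\theta_i$. Let the attributes be independent, with $x_i\in\{\pm\sigma_i\}$ of mean $\mu_i$. Define $\lambda>0$ by
$$\lambda=\sum_i\frac{\mu_i^2}{\sigma_i^2+\lambda}.$$
Then $\lambda\le1/10$. With $j=|\{i:\sigma_i^2>\lambda\}|$, we have $200\lambda\ge j/m+\lVert\sigma_{>j}\rVert_2^2/(m\lambda)$, so $\lambda\gtrsim F$.

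The predictor $w_i^\circ=\mu_i/(\sigma_i^2+\lambda)$ has norm at most 1. Its prediction has mean $\lambda$ and variance at most $\lambda$. By (8), it gains at least $\lambda/4$.

A sign of mean $z$ has divergence at most $z^2$ from a uniform sign. Hence $I(\theta_i;w_i)\le1/100$, even with full information. Put $Q=\sum_i\sigma_i^2\,\mathbb Ew_i^2$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\langle w,\mu\rangle\le\tfrac17\sum_i|\mu_i|\sqrt{\mathbb Ew_i^2}\le\tfrac17\sqrt{\lambda(Q+\lambda)}\le\tfrac17(Q+\lambda).$$
Since $\operatorname{Var}x_i\ge\sigma_i^2/2$, we get $\mathbb E\Gamma(w)\le(Q+\lambda)/7-Q/4\le\lambda/7$. The excess risk is at least $(1/4-1/7)\lambda\gtrsim F$.

#### A.4.2 Part (b)

Let $M=C_0k$ and $K=K_M$. We may assume $K>0$. Divide the attributes into consecutive blocks of size $M$. For $i$ in a complete block, let $s_i$ be the smallest entry of $\sigma$ in that block. For the remaining $i$, let $s_i=0$. Then $s$ is nonincreasing and $\sigma_{i+M}\le s_i\le\sigma_i$. Consequently, every set of the form $J=\{i:s_i>\lambda\}$ satisfies
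$$\lVert s_J\rVert_r/\sqrt n+\lVert s_{J^c}\rVert_q\ge K.\tag{10}$$

For a block $b$, write $s_b$ for its common value of $s_i$. When $s_b>0$, we may generate its attributes as
$$x_b=\frac{s_b}2Z_b+\delta_b\theta_b+\nu_b\zeta_b,\qquad0<\delta_b\le\frac{s_b}4,\quad0\le\nu_b\le\frac{s_b}4.\tag{11}$$
Here $\theta_b$ is a uniform sign vector drawn once. The vector $Z_b$ from Lemma 5.2 and the uniform sign vector $\zeta_b$ are drawn anew for each example. All of these are independent. Unused attributes are zero. Since $|x_i|\le\sigma_i$, the distribution is admissible.

Let $N_b$ count the queries to block $b$. Treat the other blocks and all the $\zeta_b$ as part of the learner's coins. Lemma 5.2, with $\delta=2\delta_b/s_b$, and (9) then give
$$\mathbb E\langle w_b,\mu_b\rangle\le C\frac{\delta_b^2}{s_b}\sqrt{\mathbb E\lVert w_b\rVert_2^2\;\mathbb EN_b}.\tag{12}$$
Below, $\kappa\le1/8$ is a sufficiently small absolute constant, and the constants $C$ do not depend on it.

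**Ridge.** Let $\lambda=\kappa K/\sqrt n$. Use (11) with $\nu_b=0$ and $\delta_b^2=\frac1{16}\min\{s_b^2,\lambda s_b\}$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\Gamma(w)\le C\lambda\sqrt n=C\kappa K.$$

With $J=\{i:s_i>\lambda\}$, we have $16\lVert\mu\rVert_2^2=\lambda\lVert s_J\rVert_1+\lVert s_{J^c}\rVert_2^2$. One of the two terms in (10) is at least $K/2$, so $\lVert\mu\rVert_2\ge\sqrt\kappa K/8$.

Take $w_b^\circ=P\mu_b/\lVert\mu\rVert_2$. Since $PZ_b=0$, its prediction is the constant $\sum_b\lVert P\mu_b\rVert_2^2/\lVert\mu\rVert_2\le1/4$. Since $\mathbb E\lVert P\theta_b\rVert_2^2\ge M/2$, this constant has prior mean at least $\lVert\mu\rVert_2/2$. By (8), the excess risk is at least $(\sqrt\kappa/64-C\kappa)K\gtrsim K$.

**Lasso.** Let $\epsilon=\kappa K\le1/8$, $J=\{i:s_i>4\epsilon\}$ and $V=\sum_{i\in J}s_i^2$. By (10), $V\ge nK^2/4$, that is,
$$n\epsilon^2/V\le4\kappa^2.\tag{13}$$
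Split $J$ into $J_1=\{i\in J:s_i^4\ge16\epsilon V\}$ and $J_2=J\setminus J_1$. One of them contributes at least $V/2$ to $V$. In each case we show that $\mathbb E\Gamma(w^\circ)\ge\epsilon/816$ and $\mathbb E\Gamma(w)\le C\kappa\epsilon$, which proves the claim for small $\kappa$.

*Case 1: $\sum_{i\in J_1}s_i^2\ge V/2$.* The set $J_1$ is a union of blocks. On these, use (11) with $\delta_b=\epsilon$ and $\nu_b^2=\epsilon V/s_b^2\le s_b^2/16$. Put
$$w_b^\circ=\frac{s_b^2}VP\theta_b,\qquad\rho=\sum_b\frac{s_b^2}V\lVert P\theta_b\rVert_2^2.$$
Since $\lVert P\theta_b\rVert_1\le M$, we have $\lVert w^\circ\rVert_1\le1$. Also $\rho\le1$ and $\mathbb E\rho\ge1/4$. The mean and the variance of $\langle w^\circ,x\rangle$ both equal $\epsilon\rho$, so $\mathbb E\Gamma(w^\circ)\ge\epsilon/16$.

For the learner, use (12), maximize each summand over $\mathbb E\lVert w_b\rVert_2^2$, and apply (13):
$$\mathbb E\Gamma(w)\le\sum_b\Big[\frac{C\epsilon^2}{s_b}\sqrt{\mathbb E\lVert w_b\rVert_2^2\,\mathbb EN_b}-\frac{\nu_b^2}2\mathbb E\lVert w_b\rVert_2^2\Big]\le C\sum_b\frac{\epsilon^4\,\mathbb EN_b}{s_b^2\nu_b^2}\le\frac{C\epsilon^3n}V\le C\kappa^2\epsilon.$$

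*Case 2: $\sum_{i\in J_2}s_i^2\ge V/2$.* Here we use independent attributes and a sparse signal. For $i\in J_2$, put
$$\omega_i=\frac\epsilon{s_i^2+\epsilon},\qquad\rho_i=\frac{s_i^2}{34V\omega_i}=\frac1{34}\Big(\frac{s_i^4}{\epsilon V}+\frac{s_i^2}V\Big)\le\frac12.$$
Independently, let $\theta_i$ be $+1$ or $-1$ with probability $\rho_i/2$ each, and zero otherwise. Let $x_i\in\{\pm s_i\}$ have mean $\epsilon\theta_i$. Attributes outside $J_2$ are zero, and the sums below are over $J_2$.

Put $Y=\sum_i\omega_i|\theta_i|$ and $w_i^\circ=\omega_i\theta_i/(1+Y)$, so that $\lVert w^\circ\rVert_1\le1$. The prediction has mean $\epsilon Y/(1+Y)$, and its variance is no larger, because $s_i^2\omega_i\le\epsilon$. We have $1/68\le\mathbb EY\le1/34$ and $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2\le2\mathbb EY$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb E[Y(1+Y)]}\ge\frac1{204}.$$
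Thus $\mathbb E\Gamma(w^\circ)\ge\epsilon/816$, by (8).

For the learner, fix $i$ and let $N_i$ count the queries to attribute $i$. Let $\mathbb P_+,\mathbb P_-,\mathbb P_0$ be the laws of the coins and the answers, given the value of $\theta_i$. Squared Hellinger distance is at most KL divergence, so the chain rule gives
$$\int\big(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_\pm}\big)^2\le\mathrm{KL}(\mathbb P_0\Vert\mathbb P_\pm)\le\frac{\epsilon^2}{s_i^2}\mathbb E_0N_i\le\frac{2\epsilon^2}{s_i^2}\mathbb EN_i.$$
We used $-\frac12\log(1-z^2)\le z^2$ for $|z|\le1/4$, and $\rho_i\le1/2$. Also, $\mathbb E_+w_i^2+\mathbb E_-w_i^2\le2\mathbb Ew_i^2/\rho_i$. Factoring $d\mathbb P_+-d\mathbb P_-$ as a difference of squares and applying the Cauchy–Schwarz inequality yields
$$\mathbb E[w_i\theta_i]=\frac{\rho_i}2(\mathbb E_+w_i-\mathbb E_-w_i)\le\frac{C\epsilon}{s_i}\sqrt{\rho_i\,\mathbb Ew_i^2\,\mathbb EN_i}.$$
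Put $Q=\sum_is_i^2\,\mathbb Ew_i^2/\epsilon$. Summing over $i$ and using (13),
$$\mathbb E\langle w,\theta\rangle\le C\epsilon\sqrt{\frac nV\sum_i\frac{\mathbb Ew_i^2}{\omega_i}}\le C\kappa\sqrt{1+Q}.$$
Since $\operatorname{Var}x_i\ge s_i^2/2$, we conclude that $\mathbb E\Gamma(w)\le\epsilon\,(C\kappa(1+Q)-Q/4)\le C\kappa\epsilon$ for small $\kappa$.

#### A.4.3 Part (c)

Let $l=\lceil d/2\rceil$ for ridge and $l=1$ for lasso. For $i\le l$, put $a_i=\min\{1,\sigma_i/\sqrt\tau\}$. In both scenarios, $\tau\lVert a\rVert_2\ge U/\sqrt2$ and $\lVert a\rVert_2^2\le1/\tau$.

Partition $[l]$ into groups, each with $\sum a_i^2\le1$. By merging groups we can ensure that at most one has $\sum a_i^2\le1/2$. There are then at most $1+2/\tau\le3/\tau$ groups.

Draw uniform signs $\theta_i$ and a uniform injection $\iota:[l]\to[d]$. Let $\rho=\tau/64$. In each example at most one group is active, and each group is active with probability $\rho$. Set
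$$x=\sum_{i\text{ in the active group}}a_i\theta_ie_{\iota(i)},$$
with $x=0$ if no group is active. Then $\lVert x\rVert_2\le1$ and $\mathbb Ex_{\iota(i)}^2=\rho a_i^2\le\sigma_i^2$, so the distribution is admissible.

The predictor $w^\circ=\mu/\lVert\mu\rVert_2$ belongs to $\mathcal W$, and $\langle w^\circ,x\rangle\in[0,1]$. Hence $\Gamma(w^\circ)\ge\frac12\langle w^\circ,\mu\rangle=\rho\lVert a\rVert_2/2$.

Let $E_i$ be the event that the learner reads attribute $\iota(i)$ in an example where the group of $i$ is active. Condition on the coins, the active groups, and all positions and signs other than those of $i$. Consider the run on the data with the contribution of $i$ erased. This run does not depend on $\iota(i)$ or $\theta_i$, and it agrees with the real run until $E_i$ occurs. It makes at most $k+1$ queries in each example where the group of $i$ is active, and $\iota(i)$ is uniform on $d-l+1\ge d/2$ positions. Therefore
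$$\Pr(E_i)\le\frac{(k+1)m\rho}{d/2}\le\frac1{16}.$$

The event $E_i$ does not depend on $\theta_i$, and outside it neither does the output. Thus
$$\mathbb E[\theta_iw_{\iota(i)}]\le\mathbb E\big[|w_{\iota(i)}|\mathbf 1_{E_i}\big]\le\tfrac14\big(\mathbb Ew_{\iota(i)}^2\big)^{1/2}.$$
By the Cauchy–Schwarz inequality, $\mathbb E\Gamma(w)\le\mathbb E\langle w,\mu\rangle\le\rho\lVert a\rVert_2/4$. The excess risk is at least $\rho\lVert a\rVert_2/4\gtrsim U$. ∎
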